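# Selective Data Disclosure with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform faces $T$ myopic agents who choose among $K$ arms. Its only control is a partial order, fixed in advance, that determines whose reviews each agent sees. Immorlica, Mao, Slivkins and Wu showed that this suffices for $\tilde O(\sqrt T)$ regret, up to a multiplicative factor exponential in $K$. We determine the dependence on $K$. For every $\varepsilon>0$, a deterministic public order achieves regret $\tilde O(K^{1/2+\varepsilon}\sqrt T+2^{O(K)})$, and a randomized order achieves $\tilde O(\sqrt{KT}+2^{O(K)})$. Both the $\sqrt{KT}$ term and an additive exponential term are necessary. The exponential term is the cost of sampling the optimal arm for the first time, and it disappears when agents are willing to try untried arms. The proofs build on an observation of Lee and Oh: the regret of greedy choices is controlled by the number of samples of the optimal arm alone.

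## 1 Introduction

Users of a review platform choose whatever looks best given the reviews they see. If everyone sees everything, the population runs the greedy bandit algorithm and may settle on an inferior arm forever. The platform can prevent this by withholding information.

Immorlica et al. (2020) proposed *order-based disclosure* as a transparent way to do so. The platform fixes a partial order on the agents before any data arrive, and each agent sees the outcomes of exactly her predecessors. The platform makes no recommendations or payments and never reacts to the data. Their policy has regret $\tilde O_K(\min\{\sqrt T,1/\Delta\})$, where $\Delta$ is the gap.

That result treats $K$ as a constant, and the hidden factor is exponential in $K$. An unrestricted algorithm pays only $\sqrt K$. This leaves three questions:

1. Must the exponential factor multiply $\sqrt T$, or can it be paid once?
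2. What power of $K$ is the right coefficient of $\sqrt T$?
3. For which agents can the exponential be avoided entirely?

Our answers start from the analysis of infrequent exploration by Lee and Oh (2025). They bound the regret of a greedy choice by the estimation errors of the chosen arm and of the optimal arm. The first error corrects itself, and the second shrinks with the number of optimal selections. In their setting, an exploratory algorithm supplies those selections. Here no agent explores, so the order must produce them. It needs to do so for only one arm, however, and this removes the exponential factor.

Our contributions are as follows.

- **Public orders.** In the model of Immorlica et al., with no further assumption, the deterministic policy POOL has regret $\tilde O(K^{1/2+\varepsilon}\sqrt T+2^{O(K)})$ (Theorem 1).
- **Randomized orders.** The policy RESERVE has regret $\tilde O(\min\{\sqrt{KT},K^{1+\varepsilon}/\Delta\}+2^{O(K)})$ (Theorem 2).
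- **The start-up cost.** In both bounds, the additive term is governed by the cost of a first sample of the optimal arm. It can be dropped when that cost is $O(K)$. For general agents, no order avoids an exponential term (Theorem 3).

### 1.1 Related Work

**Order-based disclosure.** The closest work is Immorlica et al. (2020), whose bound is, to our knowledge, the best previously known. We follow their March 2026 revision, which allows arbitrarily heterogeneous agents. We borrow three devices from them: independent full-disclosure chains, levels with interlaced information, and the use of sampling noise to make an arm look best. Our additions are an analysis that needs favorable noise on only one arm, and the pooling and reserve constructions that supply this noise cheaply.

**Incentivized exploration.** Most of this literature studies adaptive recommendations to Bayesian agents (Kremer et al., 2014; Mansour et al., 2020). There, Sellke and Slivkins (2021) separate an initial sampling cost from the subsequent Bayesian regret, for independent priors. Ramalingam et al. (2026) and Chakarov et al. (2026) relax the Bayesian assumptions in other directions. These mechanisms adapt to the data, whereas ours cannot.

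**Greedy policies.** Lemma 3 below is a $K$-armed counterpart of the decomposition in Section 4.4 of Lee and Oh (2025). Our inductions follow their strategy of using one bound on the number of optimal selections to obtain a better one. The counting argument in Lemma 2 goes back to Auer et al. (2002a). Bayati et al. (2020), Jedor et al. (2021) and Banihashem et al. (2023) also study greedy play through the reward sequence of a good arm.

**Exploration by subsampling.** Subsampling algorithms also draw exploration from noise in the data (e.g., Baudry et al., 2020). They select their subsamples adaptively and need not respect transitivity.

## 2 Problem Setting

There are $K\ge2$ arms with Bernoulli rewards and unknown means $\mu_a\in[1/3,2/3]$. Fix an optimal arm $a^*$, with mean $\mu^*$. Let $\Delta_a=\mu^*-\mu_a$, and let $\Delta$ be the smallest positive gap. Agents $t=1,\dots,T$ arrive in turn, where $T\ge K$. Agent $t$ chooses an arm $a_t$ and receives a reward $Y_t$. The regret is
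$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

An *order-based policy* fixes, before round 1, a *view* $S_t\subseteq[t-1]$ for each agent. Views must be transitive: $t'\in S_t$ implies $S_{t'}\subseteq S_t$. Agent $t$ receives the message $\{(t',a_{t'},Y_{t'}):t'\in S_t\}$. From $t$, this message and independent private randomness, she forms estimates $\hat\mu_{t,a}$ and chooses an arm with the largest estimate.

Let $N_{t,a}$ and $\bar\mu_{t,a}$ be the number of samples and the sample mean of arm $a$ in $S_t$.

**Assumption 1** (Immorlica et al., Assumption 3.5). There are constants $C\ge0$ and $N_{\rm est}\in\mathbb N$ such that

- $|\hat\mu_{t,a}-\bar\mu_{t,a}|\le C/\sqrt{N_{t,a}}$ whenever $N_{t,a}\ge N_{\rm est}$;
- $\hat\mu_{t,a}\ge1/3$ whenever $N_{t,a}=0$.

They take $C=1/16$. We allow any constant $C$ and any tie-breaking. By increasing $N_{\rm est}$, we may assume $N_{\rm est}>9C^2$.

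The agents' rules may all differ and may be chosen adversarially with knowledge of the policy. A deterministic order is therefore fully public. For a randomized order, the rules may depend on its distribution, but they depend on its realization only through the message.

A *chain on $S$* is a sequence of agents, each of whom sees exactly $S$ and the earlier members of the sequence. We say that the agents are *$(h,p)$-startable* if every chain of length $h$ on $\emptyset$ samples $a^*$ with probability at least $p$. The *start-up cost* is $B=h/p$. By decreasing $p$, we may assume $B\ge K$. Our policies take $(h,p)$ as input, and an argument of Immorlica et al. gives a pair that is always valid.

**Lemma 1.** *Under Assumption 1, the agents are $(h,p)$-startable with $h=(K-1)N_{\rm est}+1$ and $p=3^{-(K-1)N_{\rm est}}$. Hence one can always take $B=2^{O(K)}$.*

The cost is often much smaller. If agents prefer untried arms, we can take $(h,p)=(K,1)$. If an agent with no data picks each arm with probability at least $c/K$, we can take $(h,p)=(1,c/K)$. In both cases $B=O(K)$.

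## 3 Algorithmic Framework: POOL and RESERVE

Both policies place the agents in levels $0,\dots,J$, filling them one after another and stopping after $T$ agents. The aim is that every agent at level $\ell\ge1$ sees $\Omega(\lambda^\ell)$ samples of $a^*$. Parameter values are given in Section 4.1.

POOL keeps $m$ nearly disjoint data sets and runs chains on every union of $r$ of them. A nondecreasing function $e$ specifies the level $e(j)$ at which the data sets of level $j$ have all been merged. It satisfies $j<e(j)\le J$ for $j<J$, and $e(J)=J$.

> **Algorithm 1: POOL**
>
> 1. Level $\ell$ has one *unit* for each address $(i_\ell,\dots,i_{e(\ell)-1})\in[m]^{e(\ell)-\ell}$.
> 2. A unit at level $0$ consists of $\lceil4\lambda/p\rceil$ chains of length $h$ on $\emptyset$.
> 3. The *children* of a unit at level $\ell\ge1$ are the $m$ units at level $\ell-1$ whose addresses agree with its own in positions $\ell,\dots,e(\ell-1)-1$. Let $\mathrm{cl}(x)$ be the set of agents in unit $x$ and its descendants.
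> 4. For each set $I$ of $r$ of its children, a unit at level $\ell\ge1$ contains $4\lambda$ chains of length $H_\ell$ on $S_I=\bigcup_{y\in I}\mathrm{cl}(y)$.

The order is transitive because $\mathrm{cl}(x)$ contains the view of each of its members.

RESERVE replaces each member of a chain by a *cohort*, a group of consecutive agents with the same view. One random member passes her review along the chain. The other reviews are held back for later levels.

> **Algorithm 2: RESERVE**
>
> 1. Level $0$ has $\lceil8L/p\rceil$ rows of $h$ cohorts. Level $\ell\ge1$ has $m$ rows of $H_\ell$ cohorts.
> 2. A cohort at level $j$ has one *leader*. For each $i\in[m]$ and each $\ell$ with $j<\ell\le\min\{j+D_j,J\}$, it also has $\lambda g^{\ell-j}$ members of the *reserve* $R_{\ell,i}$. These roles are assigned uniformly at random, independently across cohorts.
> 3. Let $U_\ell$ consist of all leaders below level $\ell$ and all reserves $R_{\ell',i}$ with $\ell'<\ell$. Set $U_0=R_{0,i}=\emptyset$.
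> 4. An agent in row $i$ of level $\ell$ sees $U_\ell\cup R_{\ell,i}$ and the leaders of the earlier cohorts in her row.

Every agent below level $\ell$ has her view inside $U_\ell$, so this order is also transitive. The leaders of a row form a chain on $U_\ell\cup R_{\ell,i}$.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

Fix $\varepsilon\in(0,1/2]$. Constants may depend on $\varepsilon$, $C$ and $N_{\rm est}$ only. The notation $\tilde O$ hides a constant times a constant power of $\log T$. For a sufficiently large integer constant $L_0\ge N_{\rm est}$, define
$$L=\max\{\lceil4\log T\rceil,L_0\},\qquad \beta=C+\sqrt L,\qquad b=\lceil N_{\rm est}+\beta^2+1\rceil,\qquad z=2C+3.$$

In both policies, $n_\ell=\lambda^\ell$, and $J$ is the least positive integer with $Kn_J\ge T$. Thus $n_J\le\lambda T/K$ and $J\le L$. Level $J$ alone has room for $T$ agents.

**Parameters of POOL.** Let $s=\frac{1+\varepsilon}{2+\varepsilon}$ and $\kappa=\frac12(s+\frac12)$. Let $\eta$ be the constant that Lemma 5 gives for this $\kappa$. Set
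$$r=\lceil12z^2/\eta^2\rceil,\qquad\lambda=\lceil L^{2/(s-\kappa)}\rceil,\qquad m=\lfloor\lambda^s\rfloor,\qquad H_\ell=2rbKn_{\ell+1}.$$
A unit at level $0$ then has $G_0=\tilde O(B)$ agents. A unit at level $\ell\ge1$ has $Gn_\ell$ agents, where $G=8\binom mr rb\lambda^2K=\tilde O(K)$. Let $D$ and $D'$ be the least positive integers with $\lambda^{(1-s)D}\ge G$ and $\lambda^{(1-s)D'}\ge G_0$, and set
$$e(j)=\min\{J,\max\{j+D,D'\}\}.$$

**Parameters of RESERVE.** Let $p_0=\frac38(1-\Phi(6z+3))$, where $\Phi$ is the standard normal distribution function. Set
$$q=1+\lceil1/\varepsilon\rceil,\qquad m=\lceil L/p_0\rceil,\qquad g=44mL,\qquad\lambda=g^q,\qquad H_\ell=6bKn_{\ell+1}.$$
Let $P_j$ be the number of cohorts at level $j$. Let $D_j$ be the least $k\ge1$ with $\lambda g^kP_j\le n_{j+k}/4$. This value is the same for all $j\ge1$.

**Tapes and accuracy.** For a set $S$ of agents, $N_{\rm opt}(S)$ is the number who choose $a^*$, and $Z(S)$ is the sum of $Y_t-\mu^*$ over those agents.

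We use the standard reward-tape representation. Fix the order and any disjoint sets of agents. The rewards that each set collects from each arm, listed chronologically, form an initial segment of an i.i.d. sequence, called its *tape*. These tapes are mutually independent.

We call $S$ *accurate* if every arm $a$ with $n\ge1$ samples in $S$ has sample mean within $\sqrt{L/n}$ of $\mu_a$. By Hoeffding's inequality, a fixed $S\subseteq[T]$ is inaccurate with probability at most $2KTe^{-2L}\le e^{-L}$.

### 4.2 Main Results

Both theorems concern $(h,p)$-startable agents who satisfy Assumption 1.

**Theorem 1 (Public order).** *The deterministic policy POOL satisfies*
$$\mathcal R(T)=\tilde O\left(K^{\varepsilon}\min\Big\{\sqrt{KT},\frac{K^2}{\Delta}\Big\}+B^{1+\varepsilon}\min\Big\{B,\sqrt{T/K}\Big\}\right).$$

**Theorem 2 (Randomized order).** *The policy RESERVE satisfies*
$$\mathcal R(T)=\tilde O\left(\min\Big\{\sqrt{KT},\frac{K^{1+\varepsilon}}{\Delta}\Big\}+B\min\Big\{B^\varepsilon,\sqrt{T/K}\Big\}\right).$$

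**Table 1.** Worst-case regret, up to powers of $\log T$. The factor $c_K$ is exponential in $K$.

| Policy | Order | Assumption 1 only | Agents with $B=O(K)$ |
|---|---|---|---|
| Immorlica et al. | public | $c_K\sqrt T$ | not treated separately |
| POOL | public | $K^{1/2+\varepsilon}\sqrt T+2^{O(K)}$ | $K^{1/2+\varepsilon}\sqrt T$ |
| RESERVE | randomized | $\sqrt{KT}+2^{O(K)}$ | $\sqrt{KT}$ |
| Lower bound | any | $\sqrt{KT}+\min\{T,(3/2)^K\}$ | $\sqrt{KT}$ |

**Discussion of Theorems 1 and 2.** The second terms are at most $B^{2+\varepsilon}$ and $B^{1+\varepsilon}$, so the start-up cost is additive. For example, take $K=c\log T$ with a small constant $c$. An exponential multiplicative factor then gives $T^{1/2+\Omega(1)}$, whereas both theorems give $\tilde O(\sqrt T)$.

When $B=O(K)$, the bounds remain informative for polynomially many arms. RESERVE then matches the minimax rate of unrestricted bandit algorithms up to logarithmic factors. POOL shows that the optimal exponent of $K$ is still $1/2$ when adversarial agents know the entire order.

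The powers of $\log T$ are large and grow as $\varepsilon\to0$. We claim no improvement for constant $K$.

### 4.3 Necessity of the Two Terms

A *sample-mean agent* estimates an arm by its sample mean, or by $1/2$ if it has no samples, and breaks ties toward the lowest index. Such agents satisfy Assumption 1.

**Theorem 3.** *Let $T\ge3K$, and fix any order-based policy, possibly randomized.*

*(a) For any rules of the agents, some instance has $\mathcal R(T)=\Omega(\sqrt{KT})$.*

*(b) For sample-mean agents, some instance with $\Delta=1/15$ has $\mathcal R(T)=\Omega(\min\{T,(3/2)^K\})$.*

Part (a) is the classical bandit lower bound. The proof is in Appendix A.2.

### 4.4 Sketch of Proof

The first lemma says that overestimates correct themselves along a chain.

**Lemma 2.** *Consider a chain whose views are accurate, and let $\gamma\in(0,1]$. For each arm $a$, at most $b/\gamma^2$ of its agents choose $a$ with $\hat\mu_{t,a}\ge\mu_a+\gamma$.*

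As in Lee and Oh (2025), it follows that only samples of $a^*$ matter for the regret.

**Lemma 3.** *Let $n\ge N_{\rm est}$. A chain of length at most $AKn$, whose views are accurate and contain at least $n$ samples of $a^*$, satisfies*
$$\sum_t\Delta_{a_t}\le4(A+1)bK\min\{1/\Delta,\sqrt n\}.$$

Lemma 2 also produces new samples of $a^*$. Consider a chain on $S$, and let $v=N_{\rm opt}(S)$. Call the chain *steady* if the first $v$ centered partial sums of its own $a^*$-tape are all at least $-\sqrt v$. By Kolmogorov's inequality, this has probability at least $3/4$ given the history before the chain.

**Lemma 4.** *Suppose $v=N_{\rm opt}(S)\ge N_{\rm est}$ and $Z(S)\ge z\sqrt v$. A steady chain on $S$ with accurate views and length greater than $bKv$ chooses $a^*$ at least $v$ times.*

Lemma 4 needs no favorable event for the other $K-1$ arms. It remains to provide, at every level, a set $S$ that overestimates $a^*$.

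This is the main difficulty. A chain may sample $a^*$ about $K$ times more often than intended and stop when the sample mean is low. If those samples become visible to everyone, they outweigh the new samples for many levels.

POOL therefore keeps data sets separate for $D$ levels. Going back one level multiplies the number of units by $m$ and divides the regret bound per unit by $\sqrt\lambda$. So we can afford only $m\approx\sqrt\lambda$. By the next lemma, slightly more than $\sqrt\lambda$ data sets suffice to find some with a *small* overestimate, however the agents stop.

**Lemma 5.** *For every $\kappa>1/2$ there are $\eta\in(0,1/12]$ and $c_0>0$ with the following property. If $\xi_1,\xi_2,\dots$ are i.i.d. centered Bernoulli$(\mu)$ variables with $\mu\in[1/3,2/3]$, then for all integers $1\le n\le n'$,*
$$\mathbb P\big(\xi_1+\dots+\xi_k\ge\eta\sqrt k\ \text{ for all }n\le k\le n'\big)\ge c_0(n/n')^\kappa.$$

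Estimates of this type are classical (Breiman, 1967), and we prove the form we need. Pooling $r$ such data sets of similar size raises the normalized overestimate from $\eta$ to order $\eta\sqrt r$, which is enough for Lemma 4. Trying all $\binom mr$ pools costs a factor that does not compound across levels.

RESERVE handles the same difficulty differently. If the leaders sampled $a^*$ unusually often, so did the rest of their cohorts. A reserve then holds many more samples of $a^*$ whose rewards nobody has seen, and their noise dominates that of the public data.

## 5 Conclusion

An order fixed before any data arrive can lead myopic agents to nearly minimax regret in both $K$ and $T$, after an additive start-up cost. The proofs need to track only the samples of the optimal arm.

We have not determined the base of the exponential start-up term. For public orders, we also leave open whether the factor $K^\varepsilon$ can be removed and whether the gap-dependent bound can be made linear in $K$. A further question is whether similar orders exist for least-squares agents in linear bandits, where correcting one arm also changes the estimate of the optimal arm.

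## A Proofs of Theorems 1 and 3

### A.1 Proof of Theorem 1

Call a unit *complete* if all its agents arrive by round $T$.

**Proposition 1.** *With probability $1-O(Te^{-L})$, all views are accurate and every complete unit $x$, at any level $\ell$, satisfies $N_{\rm opt}(\mathrm{cl}(x))\ge n_{\ell+1}$.*

*Proof.* **Step 1: shared and private data.** Downward induction on $k$ shows the following. The level-$k$ descendants of a unit at level $j>k$ are exactly the units whose addresses agree with its own in positions $j,\dots,e(k)-1$.

Let $x$ be a unit at level $\ell\ge1$, with children $y_1,\dots,y_m$. Let $U$ be the union of the levels $k$ with $e(k)\le\ell-1$. Each $\mathrm{cl}(y_i)$ contains $U$. At every other level below $\ell$, addresses have a position $\ell-1$, and the children differ in that position. Hence the sets $V_i=\mathrm{cl}(y_i)\setminus U$ are disjoint.

A level $k$ contained in $U$ has $e(k)<J$, so $e(k)=\max\{k+D,D'\}$. By the choice of $D$ and $D'$, its size is at most
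$$\lambda^{s(e(k)-k)}\cdot\lambda^{(1-s)(e(k)-k)}n_k=n_{e(k)}\le n_{\ell-1}.$$
Since $J\le L$ and $\lambda\ge2L^2$, we obtain
$$|U|\le Jn_{\ell-1}\le\frac{n_\ell}{2L}.\tag{1}$$

**Step 2: the good event.** Call $y_i$ *lucky* for $x$ if the $k$-th centered partial sum of the $a^*$-tape of $V_i$ is at least $\eta\sqrt k$ for all $n_\ell/2\le k\le n_{\ell+1}$. These $m$ events are independent. By Lemma 5, each has probability at least $c_0(2\lambda)^{-\kappa}$. We require:

1. All views and all the sets $U$ above are accurate.
2. Every complete unit at level $0$ contains at least $\lambda$ samples of $a^*$.
3. Every other complete unit has at least $r\lceil\log_2(2\lambda)\rceil$ lucky children.
4. In every such unit and for every $I$, at least $\lambda$ of the $4\lambda$ chains on $S_I$ are steady.

There are $O(T)$ individual requirements, and each fails with probability at most $e^{-L}$. For items 2–4 this follows from Lemma 6. The respective means are at least $4\lambda$, $c_0m(2\lambda)^{-\kappa}=\Omega(L^2)$ and $3\lambda$, while $r\lceil\log_2(2\lambda)\rceil=O(\log L)$ and $L\ge L_0$.

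**Step 3: induction.** Item 2 is the claim for level $0$. Let $x$ be a complete unit at level $\ell\ge1$, and put $v_i=N_{\rm opt}(V_i)$. The induction hypothesis and (1) give $v_i\ge n_\ell/2$. If some $v_i\ge n_{\ell+1}$, we are done.

Otherwise every $v_i$ lies in $[n_\ell/2,n_{\ell+1})$. This range is covered by $\lceil\log_2(2\lambda)\rceil$ intervals $[w,2w)$ with $w\ge n_\ell/2$. By item 3, some set $I$ of $r$ lucky children has all its counts in one such interval. Each of these children has $Z(V_i)\ge\eta\sqrt w$.

By (1) and accuracy, $N_{\rm opt}(U)\le w$ and $|Z(U)|\le\sqrt{L|U|}\le\sqrt w$. So $v=N_{\rm opt}(S_I)$ satisfies $v\le3rw$. Using $r\eta\ge2$,
$$Z(S_I)\ge(r\eta-1)\sqrt w\ge\frac{r\eta}2\sqrt{\frac v{3r}}\ge z\sqrt v.$$

Moreover, $n_\ell\le v<2rn_{\ell+1}$, so $H_\ell>bKv$. By Lemma 4 and item 4, the chains on $S_I$ choose $a^*$ at least $\lambda v\ge n_{\ell+1}$ times. ∎

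*Proof of Theorem 1.* The failure event of Proposition 1 contributes $O(T^2e^{-L})=O(1)$ to the regret. Outside it, every agent at level $j\ge1$ sees at least $n_j$ samples of $a^*$.

A unit at level $j\ge1$ has $\tilde O(1)$ chains. By Lemma 3 with $A=2rb\lambda$, its regret is $\tilde O(K\min\{1/\Delta,\sqrt{n_j}\})$. A unit at level $0$ has regret at most $G_0=\tilde O(B)$. We also have
$$\lambda^D=\tilde O(K^{2+\varepsilon}),\qquad\lambda^{D'}=\tilde O(B^{2+\varepsilon}),\qquad(s-\tfrac12)(2+\varepsilon)=\tfrac\varepsilon2.$$

*Levels with $j=0$ or $j+D\le D'$.* Here $e(j)=E:=\min\{J,\max\{D,D'\}\}$. Since $B\ge K$,
$$\lambda^E=\tilde O(\min\{T/K,B^{2+\varepsilon}\}).$$
The level has at most $\lambda^{s(E-j)}$ units, each with regret $\tilde O(B\lambda^{j/2})$. As $s>1/2$, its regret is
$$\tilde O\big(B\lambda^{(s-1/2)E}\lambda^{E/2}\big)=\tilde O\Big(B^{1+\varepsilon/2}\min\{\sqrt{T/K},B^{1+\varepsilon/2}\}\Big).$$

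*All other levels.* Here $e(j)-j=k:=\min\{D,J-j\}$, so the regret of the level is $\tilde O(\lambda^{sk}K\min\{1/\Delta,\sqrt{n_j}\})$. For the gap-dependent bound, use $\lambda^{sk}\le\lambda^{sD}=\tilde O(K^{1+\varepsilon})$. For the worst-case bound, $n_j\le n_J\lambda^{-k}$ gives
$$\lambda^{sk}K\sqrt{n_j}\le\lambda^{(s-1/2)D}K\sqrt{n_J}=\tilde O\big(K^{\varepsilon/2}\sqrt{KT}\big).$$

Summing over the $J+1\le L+1$ levels completes the proof. ∎

### A.2 Proof of Theorem 3

(a) The policy and the agents together form a bandit algorithm, so Lemma 7 applies.

(b) Let $\mu_K=2/3$ and $\mu_a=3/5$ for $a<K$, and condition on the order. An agent $t$ who sees no sample of arm $K$ chooses it only if every other arm has been sampled in $S_t$ and has sample mean below $1/2$.

For one arm, this requires the $\pm1$ walk defined by its tape in $S_t$ to reach $-1$. The walk moves up with probability $3/5$, so it ever reaches $-1$ with probability $2/3$. The tapes are independent, so agent $t$ is the first to choose arm $K$ with probability at most $(2/3)^{K-1}$.

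Hence $\mathbb P(a_t=K)\le t(2/3)^{K-1}$. Every agent $t\le\frac12(3/2)^{K-1}$ therefore has expected regret at least $1/30$. So does the first agent, who always chooses arm 1. ∎

## B Proof of Theorem 2

If round $T$ falls inside a cohort, complete that cohort with sample-mean agents. This can only increase the regret.

Let $\varphi_c$ be the fraction of cohort $c$ that chooses $a^*$. For a set $S$ defined by roles, put $\bar N(S)=\sum_c|S\cap c|\,\varphi_c$.

Reveal the process cohort by cohort, with the choices first, then the roles, then the rewards. The choices in a cohort do not depend on its own role assignment. Hence $N_{\rm opt}(S\cap c)$ is conditionally hypergeometric with mean $|S\cap c|\varphi_c$. By Lemma 6, with probability at least $1-2e^{-L}$,
$$\tfrac12\bar N(S)-L\le N_{\rm opt}(S)\le2\bar N(S)+L.\tag{2}$$

Let $\Lambda_j$ be the set of leaders at level $j$, and let $Q_j=\bar N(\Lambda_j)\le P_j$. For every $i$,
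$$\bar N(R_{\ell,i})=M_\ell:=\sum_{j:\ j<\ell\le j+D_j}\lambda g^{\ell-j}Q_j.$$
In particular, $M_{j+1}\ge\lambda gQ_j$.

**Proposition 2.** *With probability $1-O(Te^{-L})$, all views are accurate and every agent at a level $\ell\ge1$ sees at least $n_\ell/4$ samples of $a^*$.*

*Proof.* **Step 1: the good event.** Write $v_{\ell,i}=N_{\rm opt}(R_{\ell,i})$. Call row $i$ of level $\ell$ *lucky* if $Z(R_{\ell,i})\ge(2z+1)\sqrt{v_{\ell,i}}$ and its chain of leaders is steady.

Condition on the order, on all choices below level $\ell$, and on the rewards in $U_\ell$. No agent below level $\ell$ sees a member of any $R_{\ell,i}$, so the rewards in these reserves are still independent Bernoulli variables. Their standard deviation is at least $1/3$. By the Berry–Esseen theorem, if $v_{\ell,i}\ge L_0$, the first condition has probability at least $\frac12(1-\Phi(6z+3))$. Thus, if all $v_{\ell,i}\ge L_0$, the $m$ rows are lucky independently, each with probability at least $p_0$.

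We require:

1. All views, and $U_\ell$ for every started level, are accurate.
2. Inequality (2) holds for $U_\ell$ at every started level, for $R_{\ell,i}$ at every started row, and for $\Lambda_\ell$ at every complete level.
3. If level $0$ is complete, then $N_{\rm opt}(\Lambda_0)\ge3L$.
4. Every complete level $\ell\ge1$ with $\min_iv_{\ell,i}\ge L_0$ has a lucky row.

There are $O(T)$ individual requirements, each failing with probability at most $2e^{-L}$. Item 3 follows from startability and Lemma 6. Item 4 follows from $(1-p_0)^m\le e^{-L}$.

We show by induction that $M_\ell\ge n_\ell$ at every started level $\ell\ge1$. Since $n_\ell\ge8L$, inequality (2) then gives
$$M_\ell/4\le v_{\ell,i}\le3M_\ell,\tag{3}$$
which proves the proposition.

For the base case, items 2 and 3 give $Q_0\ge L$, so $M_1\ge n_1$. Now suppose that $M_j\ge n_j$ for $1\le j\le\ell$ and that level $\ell+1$ has started.

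**Step 2: a reserve dominates the public data.** Let $1\le j\le\ell$. A level $j'$ appears in $M_j$ but not in $M_{j+1}$ only if $j'+D_{j'}=j$. There are at most two such levels, because $D_{j'}$ is constant for $j'\ge1$. By the definition of $D_{j'}$, each contributes at most $n_j/4$ to $M_j$. Therefore
$$M_{j+1}\ge g\,(M_j-n_j/2)\ge\tfrac g2M_j.\tag{4}$$

It follows that
$$\sum_{1\le j<\ell}M_j\le\frac{4M_\ell}g,\qquad\sum_{j<\ell}Q_j\le\frac1{\lambda g}\sum_{1\le j\le\ell}M_j\le\frac{M_\ell}g.$$
Hence $\bar N(U_\ell)=\sum_{j<\ell}Q_j+m\sum_{1\le j<\ell}M_j\le5mM_\ell/g$. Using (2), the inequality $M_\ell/g\ge L$, and (3), we get for every $i$
$$N_{\rm opt}(U_\ell)\le\frac{11mM_\ell}g\le\frac{v_{\ell,i}}L.$$
By accuracy, $|Z(U_\ell)|\le\sqrt{v_{\ell,i}}$.

**Step 3: growth.** If $M_\ell\ge n_{\ell+1}$, then (4) completes the induction step.

Otherwise, take a lucky row $i$, which exists by (3) and item 4. Let $S=U_\ell\cup R_{\ell,i}$ and $v=N_{\rm opt}(S)$. Then
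$$n_\ell/4\le v\le2v_{\ell,i}<6n_{\ell+1},\qquad Z(S)\ge2z\sqrt{v_{\ell,i}}\ge z\sqrt v.$$
Since $H_\ell>bKv$, Lemma 4 gives $N_{\rm opt}(\Lambda_\ell)\ge n_\ell/4$. By (2), $Q_\ell\ge n_\ell/16$. Hence $M_{\ell+1}\ge\lambda gQ_\ell\ge n_{\ell+1}$. ∎

*Proof of Theorem 2.* A cohort at level $j$ has size $W_j\le3m\lambda g^{\min\{D_j,J-j\}}$. The minimality of $D_j$ gives
$$g^{D_j}\le g\,(4\lambda P_j/n_j)^{1/(q-1)}.$$
This is $\tilde O(K^\varepsilon)$ for $j\ge1$ and $\tilde O(B^\varepsilon)$ for $j=0$. Also, $g\le\sqrt\lambda$ gives $g^{J-j}\le\sqrt{n_J/n_j}$.

The regret of level $0$ is at most its size, which is
$$P_0W_0=\tilde O\big(B\min\{B^\varepsilon,\sqrt{T/K}\}\big).$$

Given the choices in a cohort, its leader is uniformly distributed. So the expected regret of level $j\ge1$ is $W_j$ times that of its leaders. Apply Proposition 2, and then Lemma 3 with $n=n_j/4$ and $A=24b\lambda$. The leaders have expected regret $\tilde O(K\min\{1/\Delta,\sqrt{n_j}\})$, including $O(T^2e^{-L})=O(1)$ from the failure event. The level therefore contributes
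$$\tilde O\Big(\min\Big\{\frac{K^{1+\varepsilon}}\Delta,K\sqrt{n_J}\Big\}\Big).$$
Finally, $K\sqrt{n_J}\le\sqrt{\lambda KT}$ and $J\le L$. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

With probability at least $p$, the chain's tapes for all arms other than $a^*$ begin with $N_{\rm est}$ zeros. On this event, such an arm with exactly $N_{\rm est}$ samples has estimate at most $C/\sqrt{N_{\rm est}}<1/3$. It is not chosen again while $a^*$ is unsampled. So $a^*$ is chosen within $(K-1)N_{\rm est}+1$ steps. ∎

### C.2 Proof of Lemma 2

Accuracy and Assumption 1 give
$$|\hat\mu_{t,a}-\mu_a|\le\beta/\sqrt{N_{t,a}}\quad\text{whenever }N_{t,a}\ge N_{\rm est}.\tag{5}$$
Each agent in question therefore has $N_{t,a}<N_{\rm est}$ or $N_{t,a}\le\beta^2/\gamma^2$. These agents have distinct values of $N_{t,a}$, because each sees the earlier ones. Their number is at most $\max\{N_{\rm est},\beta^2/\gamma^2+1\}\le b/\gamma^2$. ∎

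### C.3 Proof of Lemma 3

Let $\rho=2\sqrt{b/n}$. By (5), $\hat\mu_{t,a^*}\ge\mu^*-\rho/2$ throughout the chain.

An arm with $\Delta_a>\rho$ is thus chosen only when $\hat\mu_{t,a}\ge\mu_a+\Delta_a/2$. By Lemma 2, it contributes at most $4b/\Delta_a\le4b/\max\{\Delta,\rho\}$.

The remaining arms contribute nothing if $\Delta>\rho$, and at most $AKn\rho=4AbK/\rho$ otherwise. The total is at most $4(A+1)bK/\max\{\Delta,\rho\}$, and $1/\rho\le\sqrt n$. ∎

### C.4 Proof of Lemma 4

Suppose the chain chooses $a^*$ fewer than $v$ times. Every member $t$ then has $v\le N_{t,a^*}\le2v$. By steadiness, $Z(S_t)\ge(z-1)\sqrt v=(2C+2)\sqrt v$. Hence
$$\hat\mu_{t,a^*}-\mu^*\ge\frac{Z(S_t)-C\sqrt{N_{t,a^*}}}{N_{t,a^*}}\ge\frac{2\sqrt v}{2v}=\frac1{\sqrt v}.$$
Every member therefore chooses an arm with $\hat\mu_{t,a_t}\ge\mu_{a_t}+1/\sqrt v$. By Lemma 2, the chain has at most $bKv$ members, a contradiction. ∎

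### C.5 Proof of Lemma 5

Let $\mathcal A$ be the event in the lemma. Set $\delta_k=\eta/\sqrt n$ for $k\le n$, and $\delta_k=\eta(\sqrt k-\sqrt{k-1})\le\eta/\sqrt k$ for $n<k\le n'$. Then
$$\sum_k\delta_k^2\le\eta^2\big(1+\log(n'/n)\big).$$

Let $\mathbb Q$ make the underlying Bernoulli variables independent with means $\mu+\delta_k\in[1/3,3/4]$. Then $X_k=\sum_{i\le k}(\xi_i-\delta_i)$ is a $\mathbb Q$-martingale, and $\mathcal A=\{X_k\ge0\text{ for all }n\le k\le n'\}$.

We first bound $\mathbb Q(\mathcal A)$. We have $\mathbb E_{\mathbb Q}X_n^2\ge3n/16$ and $\mathbb E_{\mathbb Q}X_n^4\le n^2$. Hölder's inequality then gives, for an absolute constant $c_1>0$,
$$\mathbb E_{\mathbb Q}X_n^+=\tfrac12\mathbb E_{\mathbb Q}|X_n|\ge\frac{(\mathbb E_{\mathbb Q}X_n^2)^{3/2}}{2(\mathbb E_{\mathbb Q}X_n^4)^{1/2}}\ge c_1\sqrt n.$$

Let $\tau$ be the first $k\in[n,n']$ with $X_k<0$, or $n'$ if there is none. Fix $\alpha\ge2$ and put $\theta=\alpha/(\alpha-1)$. Hoeffding's inequality gives $\|X_{n'}\|_{L^\alpha(\mathbb Q)}\le c_\alpha\sqrt{n'}$. By optional stopping and Hölder's inequality,
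$$c_1\sqrt n\le\mathbb E_{\mathbb Q}\big[X_\tau\mathbf 1\{X_n\ge0\}\big]\le\mathbb E_{\mathbb Q}[X_{n'}\mathbf 1_{\mathcal A}]\le c_\alpha\sqrt{n'}\;\mathbb Q(\mathcal A)^{1/\theta}.$$

Next we change measure. The density $d\mathbb Q/d\mathbb P$ is a product of independent factors $1+u_k$, with $\mathbb E_{\mathbb P}u_k=0$ and $|u_k|\le3\delta_k$. By Hoeffding's lemma,
$$\mathbb E_{\mathbb P}(1+u_k)^\alpha\le\mathbb E_{\mathbb P}e^{\alpha u_k}\le e^{9\alpha^2\delta_k^2/2}.$$
Hölder's inequality now yields
$$\mathbb Q(\mathcal A)\le\mathbb P(\mathcal A)^{1/\theta}\,(e\,n'/n)^{9\alpha\eta^2/2}.$$

Combining the two bounds, for some $c_0>0$ depending only on $\alpha$ and $\eta$,
$$\mathbb P(\mathcal A)\ge c_0\,(n/n')^{\theta^2/2+9\alpha\theta\eta^2/2}.$$
Choose $\alpha$ so large that $\theta^2/2<\kappa$. Then choose $\eta\le1/12$ so small that the exponent is at most $\kappa$. ∎

## D Auxiliary Lemmas

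**Lemma 6 (Multiplicative Chernoff bound).** *Let $X_1,\dots,X_n$ be such that $X_i$ is $\mathcal F_i$-measurable and, given $\mathcal F_{i-1}$, is Bernoulli or hypergeometric with mean $x_i$. Each of the inequalities*
$$\sum_iX_i\ge\tfrac12\sum_ix_i-L,\qquad\sum_iX_i\le2\sum_ix_i+L$$
*holds with probability at least $1-e^{-L}$.*

*Proof.* By Theorem 4 of Hoeffding (1963), the moment generating function of a hypergeometric variable is at most that of the corresponding binomial. So $\mathbb E[e^{\theta X_i}\mid\mathcal F_{i-1}]\le\exp((e^\theta-1)x_i)$. Apply Markov's inequality to $\exp\big(\theta\sum_iX_i-(e^\theta-1)\sum_ix_i\big)$ with $\theta=\pm1$. ∎

**Lemma 7** (Auer et al., 2002b, proof of Theorem 5.1). *Let $K\ge2$ and $T\ge3K$. Every bandit algorithm has expected regret $\Omega(\sqrt{KT})$ on some Bernoulli instance in which one arm has mean $\frac12+\frac14\sqrt{K/T}\le\frac23$ and the others have mean $\frac12$.*
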